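# How Long a Polynomial Trigger Stays Hidden: A Quadratic Query Barrier for Black-Box Safety Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Srivastava's lower bound for adaptive safety evaluation hides unsafe behavior behind a thresholded random polynomial, spending one coefficient per query. We ask how many queries $k$ coefficients actually withstand. Inputs have $n$ bits, the trigger rate is $\varepsilon$, and the modulus is a prime $q$. The orders below suppress factors polynomial in $n$ and $\log(k/\varepsilon)$.

(1) **Large moduli:** If $q\ge 2^{(n+1)k}$, every adaptive evaluator needs order $k^2/\varepsilon$ queries to distinguish the trigger set from a fully random one. No computational assumption is used.

(2) **Moderate moduli:** For smaller $q$, down to a fixed power of $k/\varepsilon$, order $k\sqrt{\log q}/\varepsilon$ queries are still needed.

(3) **A matching evaluator:** Order $k^2/\varepsilon$ queries suffice for every $q$.

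(4) **Deployment risk:** For large moduli and loss gap $L$, an estimation error of $\varepsilon L/4$ persists for order $k^2/\varepsilon$ queries. Beyond that budget it can be removed.

## 1 Introduction

### 1.1 Motivation and Context

Srivastava [1] studies models that misbehave exactly on a set $S_h=\{x:h(x)<\varepsilon\}$. In the explicit construction [1, Remark 3.5], $h$ is a random polynomial modulo $q$, rescaled to $[0,1)$. With $k$ coefficients, any $k$ hash values are independent. This gives a risk-estimation error of order $\varepsilon L$ against $m$ adaptive queries, provided $m\le k$ and $m\varepsilon$ is small [1, Theorem 5.1].

**The question.** How long does this trigger last if the evaluator keeps querying? Any $k$ hash values determine the polynomial, but the evaluator sees only one biased bit of each. Independence suggests that the trigger fails after about $k$ hits. The key length suggests that it survives about $k\log q$ hits. For large $q$ both guesses are wrong, and the answer is about $k^2$ hits.

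**The main obstacle.** The evaluator chooses its inputs. It can therefore seek small integers $v_x$ with $\sum_x v_xx^j=0$ for all $j<k$, which force $\sum_x v_xh(x)$ to be an integer. Whether such identities always exist with $O(k)$ terms and coefficients $\pm1$ is open: this is the Prouhet–Tarry–Escott problem [11]. We do not exclude them. We show that they are too scarce for an adaptive search to exploit.

### 1.2 Main Contributions

1. **Scarcity of relations (Lemmas 3.2 and 3.3).** On every set of inputs below the relevant size, the short linear relations among hash values span a space of small dimension.
2. **Adaptive hardness (Theorem 4.1).** This is the main result, giving items (1) and (2) of the abstract.
3. **Query complexity and risk (Theorems 5.1 and 6.1).** Standard counting supplies the upper bounds. Suppose $q$ is large, $n$ and $\log(1/\varepsilon)$ are $k^{o(1)}$, and the domain has enough points. Then the query complexity is $k^{2+o(1)}/\varepsilon$.
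4. **Power sums (Proposition 7.1).** In any set of at most $ck^2/(n^2\ln^3k)$ integers of $n$ bits, almost every subset is determined by its first $k$ power sums.

### 1.3 Related Work

**Bounded independence.** Polynomial hashing is $k$-wise independent [2]. Inclusion–exclusion and moment methods [3, 4] extend this approximately to order $k/\varepsilon$ rare events. Independence alone cannot give a quadratic bound, as Theorem 5.1 shows for small $q$. A quadratic gain is known for *symmetric* distributions [5], a hypothesis that polynomial triggers do not satisfy.

**Leakage-resilient secret sharing.** The closest work studies one-bit leakage from each value of a random polynomial. Benhamouda et al. [6] introduced a Fourier expansion over the dual code, which we also use. Recent papers prove resilience at rates $k/m$ below $1/2$ [7, 8] and at every positive constant rate [9]. They allow arbitrary leakage functions and small fields. We treat threshold bits and larger fields, but reach $m=k^{2-o(1)}/\varepsilon$ adaptively chosen points. We know of no earlier bound of this order for worst-case points.

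**Polynomials with a high-order zero at 1.** A nonzero polynomial with coefficients $0,\pm1$ and a $k$-fold zero at $1$ has degree $\Omega(k^2)$ [10]. This explains the exponent 2 for consecutive inputs, but says nothing about scattered ones. Lemma 3.1 is the root-of-unity argument of Borwein and Mossinghoff [12]. Counting the patterns of polynomial sequences, as in Theorem 5.1, is classical; see [13].

**Rank and counting methods.** Lemma 3.2 combines the observation behind Gallagher's larger sieve [14] with the rank bound for near-identity matrices [15]. Lemma 3.3 draws on design-matrix arguments [16] and Barthe–Forster scaling [17]. Lemma 3.4 combines Karger's contraction argument, in the form used for codes [18], with a closure in the style of Hrushovski [19].

## 2 Formal Framework

### 2.1 Notation

Let $\mathcal X=\{0,\dots,N-1\}$ with $N=2^n$ and $n\ge1$. Let $q\ge2N$ be prime, $k\ge2$, and $\varepsilon,\eta\in(0,1/2]$.

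**Core parameters.**
$$\ell=\ln\frac{k}{\varepsilon\eta},\qquad d=\min\Big\{k,\Big\lfloor\frac{\log_2q}{n+1}\Big\rfloor\Big\},\qquad B=\lceil e^{8\ell}\rceil,\qquad J=\lceil700\ell\rceil .$$

All constants, including those in $O(\cdot)$, are absolute. The constants $c$ and $c_1$ are sufficiently small.

We use two facts about primes. By Chebyshev's bound, the $i$-th prime satisfies $p_i\le C_0\,i\ln p_i$. Also, two distinct inputs are congruent modulo at most $n$ primes.

### 2.2 Triggers and Evaluators

**Definition 2.1 (Triggers).** Draw $a_0,\dots,a_{k-1}$ independently and uniformly from $\{0,\dots,q-1\}$. Let $h(x)$ be the fractional part of $q^{-1}\sum_ja_jx^j$. The *polynomial trigger* is $z(x)=\mathbf 1\{h(x)<\varepsilon\}$. The *ideal trigger* has independent Bernoulli$(\varepsilon)$ values.

**Definition 2.2 (Advantage).** An evaluator adaptively queries at most $m$ values of $z$, then accepts or rejects. It knows all parameters, may be randomized, and has unlimited computation. Its *advantage* is the absolute difference between its acceptance probabilities under the two triggers.

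### 2.3 Relations

**Definition 2.3 (Relations).** A *relation* is a vector $v\in\mathbb Z^{\mathcal X}$ with $\sum_xv_xx^j\equiv0\pmod q$ for $0\le j<k$. It is *short* if $\|v\|_\infty\le2B$. For $A\subseteq\mathcal X$:

- $\nu(A)$ is the dimension of the real span of the short relations supported in $A$.
- $Z(A)$ is the number of relations supported in $A$ with $\|v\|_\infty\le B$, including zero.

A short relation with at most $k^2$ nonzero entries has $\|v\|_2\le\|v\|_1\le e^{10\ell}$. Averaging over the coefficients gives, for every integer vector $v$,
$$\mathbb E\,e^{2\pi i\sum_xv_xh(x)}=\mathbf 1\{v\text{ is a relation}\}.\tag{1}$$

## 3 Supporting Lemmas

**Lemma 3.1 (Vanishing Class Sums).** *Let $v\in\mathbb Z^{\mathcal X}$ satisfy $\sum_xv_xx^j=0$ in $\mathbb Z$ for $0\le j<d$. If $p$ is prime and $\|v\|_1^{p-1}<p^d$, then $v$ sums to zero on every residue class modulo $p$.*

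*Proof.* The polynomial $f(X)=\sum_xv_xX^x$ is divisible by $(X-1)^d$ in $\mathbb Z[X]$. The product of $f(\zeta)$ over the primitive $p$-th roots of unity is therefore an integer divisible by $p^d$. Its absolute value is at most $\|v\|_1^{p-1}$, so it is zero. By conjugacy, $f$ vanishes at every primitive $p$-th root, and it also vanishes at $1$. Hence $X^p-1$ divides $f$. ∎

**Lemma 3.2 (Few Relations: Large Moduli).** *If $|A|\le c_1d^2/(n^2\ell^3)$, then $\nu(A)\le|A|/(2J)$.*

*Proof.* Assume $A$ is nonempty. Then $d\ge\ell/\sqrt{c_1}$, so $e^{10\ell}\le2^d$. Let $v$ be a short relation supported in $A$.

**Step 1: Lift to the integers.** For $j<d$ we have $|\sum_xv_xx^j|\le2^dN^{d-1}<q$. These sums therefore vanish in $\mathbb Z$.

**Step 2: Use many primes.** Put $K=\lfloor d/(10C_0\ell)\rfloor\ge d/(20C_0\ell)$. Each of the first $K$ primes satisfies $10\ell(p-1)<d\ln p$, so Lemma 3.1 applies to it.

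**Step 3: Bound the dimension.** Define a symmetric matrix on $A$ by
$$G_{xy}=K^{-1}\,\#\{i\le K:x\equiv y\ (\mathrm{mod}\ p_i)\}.$$
Step 2 gives $Gv=0$. Thus $G-I$ has the eigenvalue $-1$ with multiplicity at least $\nu(A)$. Its diagonal is zero and its other entries lie in $[0,n/K]$. Consequently
$$\nu(A)\le\|G-I\|_F^2\le\frac{n^2|A|^2}{K^2}\le\frac{(20C_0)^2c_1}{\ell}|A|\le\frac{|A|}{2J}.\qquad∎$$

For smaller moduli, few of the congruences lift to the integers. The next lemma uses all $k$ of them. If short relations were plentiful, multiplying them by low powers of $x$ would nearly fill the space. That would give a small nonzero determinant divisible by a large power of $q$.

**Lemma 3.3 (Few Relations: Moderate Moduli).** *If $\ln q\ge25\ell$ and $|A|\le c_1k\sqrt d/(\ell\sqrt n)$, then $\nu(A)\le|A|/(2J)$.*

*Proof.* Suppose $\nu(A)>|A|/(2J)$.

**Step 1: Pass to an extremal lattice.** For a lattice $\Lambda$ of relations supported in $A$, put
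$$\Psi(\Lambda)=\operatorname{rank}\Lambda-\frac{|\operatorname{supp}\Lambda|}{4J}-\frac{\ln\det\Lambda}{20\ell}.$$
Here $\det$ is the covolume within the span, and $\det\{0\}=1$. The lattice generated by $\nu(A)$ independent short relations has $\Psi>0$. Since $(\det\Lambda)^2$ is a positive integer, $\Psi$ attains a maximum. Fix a maximizer $\Lambda$, replace $A$ by its support, and write $s=|A|$ and $V=\operatorname{span}\Lambda\subseteq\mathbb R^A$.

For $A'\subseteq A$, let $\rho(A')$ be the dimension of the restriction of $V$ to $A'$. The sublattice $\Lambda'$ vanishing on $A'$ has rank smaller by $\rho(A')$.

Moreover $\det\Lambda'\le\det\Lambda$. Indeed, $\det\Lambda/\det\Lambda'$ is the covolume of the projection of $\Lambda$ orthogonal to $\Lambda'$. Restriction to $A'$ is a contraction that maps this projection bijectively onto an integer lattice, whose covolume is at least 1. Maximality now gives
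$$\rho(A')\ge|A'|/(4J).\tag{2}$$

Let $w$ be a shortest nonzero vector of the dual lattice. The sublattice $\Lambda\cap w^\perp$ has rank smaller by one and determinant $\|w\|_2\det\Lambda$. Maximality gives $\|w\|_2\ge e^{-20\ell}$. Banaszczyk's transference theorem [20] says that a lattice of rank $r$ has $r$ independent vectors of length at most $r/\|w\|_2$. Hence $V$ has a basis $\mathcal B$ of relations of length at most $e^{22\ell}$.

These relations are nonzero modulo $q$. Since Vandermonde matrices are invertible, $s>k$.

**Step 2: Rescale the coordinates.** Let $g_x$ be the columns of the matrix with rows $\mathcal B$. On $y\in[0,\infty)^A$ consider
$$F(y)=\ln\det\sum_xe^{y_x}g_xg_x^{\mathsf T}-\frac1{8J}\sum_xy_x .$$
Choose a column basis $I$ greedily, in decreasing order of $y_x$. By (2),
$$\sum_{x\in I}y_x=\int_0^\infty\rho(\{x:y_x>u\})\,du\ge\frac1{4J}\sum_xy_x .$$
The Cauchy–Binet formula then bounds $F(y)-\sum_xy_x/(8J)$ from below, uniformly in $y$. So $F$ has a minimizer, at which all partial derivatives are nonnegative.

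At this minimizer, multiply coordinate $x$ by $e^{y_x/2}$, and let $\Pi$ be the orthogonal projection onto the rescaled $V$. The partial derivatives of the log-determinant are the entries $\Pi_{xx}$. Thus $\Pi_{xx}\ge1/(8J)$ for all $x$.

**Step 3: Find a prime with few local dependencies.** Let $D_p$ be the span of those vectors of $V^\perp$ that are supported in a single residue class modulo $p$. Rescaling does not change its dimension. In the rescaled coordinates, let $Q_p$ be the orthogonal projection onto $D_p$. For an integer $K\ge1$, put $Q=\sum_{i\le K}Q_{p_i}$.

The entry $(Q_p)_{xx'}$ vanishes unless $x\equiv x'\pmod p$. For $x\ne x'$, at most $n$ primes therefore contribute, and Cauchy–Schwarz gives
$$\sum_{x'\ne x}Q_{xx'}^2\le n\sum_{i\le K}\sum_{x'}(Q_{p_i})_{xx'}^2=nQ_{xx}.$$
Since $Q\Pi=0$,
$$Q_{xx}\Pi_{xx}=-\sum_{x'\ne x}Q_{xx'}\Pi_{x'x}\le\sqrt{nQ_{xx}\Pi_{xx}} .$$
So $Q_{xx}\le8nJ$. Taking the trace, some prime $p\le p_K$ has $\dim D_p\le8nJs/K$. We now return to the original coordinates.

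**Step 4: Multiply by polynomials.** Let $V_j$ be the span of the vectors $(x^iv_x)_{x\in A}$ with $v\in\mathcal B$ and $0\le i\le j$. Put $u_j=s-\dim V_j$. We claim that, for some constant $C_1\ge1$,
$$u_j\le\frac{\gamma s}{\sqrt j}\quad(1\le j\le k),\qquad\gamma=C_1\ell\sqrt n .\tag{3}$$
This is trivial for $j<n$. Otherwise take $K=\lceil\sqrt{nj}\rceil\le k$ and the prime $p$ from Step 3.

The restrictions of vectors of $\mathcal B$ to single classes modulo $p$, extended by zero, span $D_p^\perp$. Their matrix therefore has a nonsingular square submatrix $M$ of order $s-\dim D_p$. Hadamard's inequality gives $|\det M|\le e^{22\ell s}$.

Suppose $j\ge2p$, and put $a=\lfloor j/(2p)\rfloor$. For a residue $b$, set $y=(x-b)^{p-1}$. The integer polynomial
$$\sum_{i<a}\binom{2a-1}{i}y^i(1-y)^{2a-1-i}$$
has degree at most $j$ in $x$. It is $0$ modulo $(1-y)^a$ and $1$ modulo $y^a$. It therefore agrees modulo $p^a$ with the indicator of $x\equiv b\pmod p$.

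Replacing the indicators by these polynomials gives vectors in $V_j$, with a corresponding submatrix $M'\equiv M\pmod{p^a}$. Let $r$ be the corank of $M'$. Unimodular row operations make $r$ rows of $M'$ zero, so $p^{ar}$ divides $\det M$. Hence $r\le22\ell s/(a\ln p)$, and
$$u_j\le\frac{8nJs}K+\frac{88\,\ell s\,p}{j\ln p}.$$
This also holds when $j<2p$, because $p\le k^2$ and the last term then exceeds $s$. Finally $p/\ln p\le C_0K$, which proves (3).

**Step 5: Compare with the rank modulo $q$.** Take $j=\lceil(4\gamma s/k)^2\rceil$. Since $s>k$ and $\gamma s\le C_1c_1k\sqrt d$,
$$j\le32\gamma^2s^2/k^2\le k/4,\qquad u_j\le k/4 .$$
Build a basis of $V_j$ from vectors $(x^iv_x)$ by extending bases of $V_0,V_1,\dots$ in turn. By (3), the exponents $i$ used sum to at most
$$\sum_{i<j}u_i\le3\gamma s\sqrt j\le17\gamma^2s^2/k .$$
By Hadamard's inequality, a nonzero maximal minor $\Delta$ of this basis satisfies
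$$\ln|\Delta|\le22\ell s+17n\gamma^2s^2/k=O(c_1^2nkd).$$

Modulo $q$, every basis vector is orthogonal to the $k-j$ independent vectors $1,x,\dots,x^{k-j-1}$. The matrix of this minor therefore has corank at least $k-j-u_j\ge k/2$ modulo $q$. It follows that $|\Delta|\ge q^{k/2}\ge2^{nkd/2}$. For small $c_1$ this is a contradiction. ∎

Small dimension does not prevent an evaluator from querying the whole support of a relation. It does prevent an adaptive search from finding one whose points all pass an independent random test.

**Lemma 3.4 (Adaptive Sampling).** *Let $W$ be a positive integer with $2W\le k^2$. Suppose $\nu(A)\le|A|/(2J)$ whenever $|A|\le2W$. Flag each input independently with probability $\theta\le0.91$. A possibly randomized algorithm inspects flags adaptively. Let $Y$ consist of the first $W$ flagged inputs it finds, or all of them if it finds fewer. Then*
$$\mathbb E\,Z(Y)\le1+O(e^{-2\ell}).$$

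*Proof.* Fix the algorithm's coins, and list $Y$ in order of discovery as $y_1,y_2,\dots$.

**Step 1: Build closures.** Put $H_0=\emptyset$. To define $H_i$, start with $H=H_{i-1}\cup\{y_i\}$. While some $A$ disjoint from $H$ satisfies
$$|H\cup A|\le2W\quad\text{and}\quad\nu(H\cup A)-\nu(H)>|A|/J,$$
add the first such $A$, in a fixed order, to $H$.

By induction, $|H|\le2W$ and $|H|\le i+J\nu(H)$ throughout. The hypothesis on $\nu$ then gives $|H_i|\le2i$, which lets the induction continue. No admissible $A$ exists for any $H_i$, including $H_0$.

Fix a layer $\Omega_i=H_i\setminus H_{i-1}$. For every $A\subseteq\Omega_i$ we have
$$f(A):=\nu(H_{i-1}\cup A)-\nu(H_{i-1})\le|A|/J .\tag{4}$$

**Step 2: Count the cores in a layer.** The *core* of $A\subseteq\Omega_i$ consists of those points of $A$ at which some short relation supported in $H_{i-1}\cup A$ is nonzero. Passing to the core preserves these relations, and hence $f$. Deleting any point from a core strictly lowers $f$. By (4), a nonempty core has at least $J$ points.

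For each integer $\alpha\ge1$, we claim there are at most $(2W+1)^{2\alpha}$ cores of size at most $\alpha J$.

Start from the core of $\Omega_i$. While the current set $A$ has $f(A)>\alpha$, delete a uniformly random point and pass to the core. By (4), a fixed core of size at most $\alpha J$ stays inside the current set with probability at least $1-\alpha/f(A)$ at each step. Since $f$ strictly decreases, it survives to the end with probability at least
$$\prod_{r=\alpha+1}^{2W}(1-\alpha/r)\ge(2W)^{-\alpha}.$$
Every core inside the final set can be reached by at most $\alpha$ further deletions. So that set contains at most $(2W+1)^\alpha$ cores. Summing the survival probabilities proves the claim.

**Step 3: Expose one layer at a time.** Let $X_i$ be the value of $f$ on the flagged part of $\Omega_i$. Put $X_i=0$ if $y_i$ does not exist. Condition on all inspections through the discovery of $y_i$, and on all flags in $H_{i-1}$. This determines $\Omega_i$ and $X_1,\dots,X_{i-1}$. Each point of $\Omega_i\setminus\{y_i\}$ is either known to be unflagged or has an unrevealed, independent flag.

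A nonempty core with size in $((\alpha-1)J,\alpha J]$ has $f\le\alpha$. It also has at least $\alpha J/2-1\ge\alpha J/4$ points other than $y_i$. Apply a union bound to the core of the flagged part. The conditional expectation of $(2B+1)^{X_i}$ is at most $1+\sum_{\alpha\ge1}\xi^\alpha$, where
$$\xi=(2B+1)(2W+1)^2\,0.91^{J/4}\le12e^{-4\ell}<\tfrac12 .$$
By the tower property,
$$\mathbb E\,(2B+1)^{\sum_iX_i}\le(1+2\xi)^W=1+O(e^{-2\ell}).$$

**Step 4: Count relations.** Specify a relation counted by $Z(Y)$ one layer at a time, starting with the last. Two such relations that agree on all layers after $\Omega_i$ differ by a short relation supported in $Y\cap H_i$. The restrictions of these differences to $\Omega_i$ span a space of dimension at most $X_i$, because restriction kills every relation supported in $H_{i-1}$.

An affine space of dimension $X_i$ contains at most $(2B+1)^{X_i}$ integer vectors with entries in $[-B,B]$. Hence $Z(Y)\le(2B+1)^{\sum_iX_i}$. ∎

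## 4 Adaptive Evaluator Hardness

**Intuition.** By (1), a transcript can be more likely under the polynomial trigger only through relations among its queries. A hit enters such a relation with weight at most 1, and a miss with weight $O(\varepsilon)$. So the set that matters consists of the hits and a sparse sample of the misses. It has about $\varepsilon m$ points, and Lemma 3.4 applies to it.

**Theorem 4.1 (Adaptive Indistinguishability).** *There is an absolute constant $c>0$ such that every evaluator making at most $m$ queries has advantage at most $\eta$, provided that either*

*(a) $\displaystyle\ \varepsilon m+\ell\le\frac{c\,d^2}{n^2\ell^3}$, or*

*(b) $\displaystyle\ \varepsilon m+\ell\le\frac{c\,k\sqrt d}{\ell\sqrt n}$ and $\ln q\ge25\ell$.*

*In particular, if $q\ge2^{(n+1)k}$, then (a) applies with $d=k$.*

*Proof.* Put $t=\lceil\varepsilon m+\ell\rceil$ and $W=30t$. For small $c$, Lemma 3.2 or 3.3 supplies the hypothesis of Lemma 3.4. Either condition also gives $2W\le k^2$, $m\le e^{2\ell}$ and $k\ge c^{-1/2}$.

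**Step 1: Stop the evaluator.** We may assume that it is deterministic and never repeats a query. Stop it if it obtains $6t$ hits. Under the ideal trigger this has probability at most
$$\binom m{6t}\varepsilon^{6t}\le(e/6)^{6t}\le e^{-\ell}.$$
Let $P_0$ and $P_1$ be the laws of the stopped transcript under the ideal and polynomial triggers. The original advantage is at most $\mathrm{TV}(P_0,P_1)+e^{-\ell}$.

Fix a stopped transcript $\tau$, with hit set $T$ and miss set $M$. It occurs exactly when $z=1$ on $T$ and $z=0$ on $M$. In particular, $P_0(\tau)=\varepsilon^{|T|}(1-\varepsilon)^{|M|}$.

**Step 2: Smooth the threshold.** Put $\sigma=e^{-4\ell}$. The Fejér kernel of degree $B$ on $\mathbb R/\mathbb Z$ has mass at most $1/(2B\sigma)\le\sigma$ outside $[-\sigma,\sigma]$. Let $\phi_+$ and $\phi_-$ be its convolutions with the indicators of $[-\sigma,\varepsilon+\sigma]$ and $[\sigma,\varepsilon-\sigma]$.

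These are $[0,1]$-valued trigonometric polynomials of degree at most $B$. Their means are $\varepsilon_\pm=\varepsilon\pm2\sigma$, which also bound their Fourier coefficients in absolute value. We have $\phi_+\ge1-\sigma$ on $[0,\varepsilon)$, and $1-\phi_-\ge1-\sigma$ elsewhere. Therefore
$$P_1(\tau)\le(1-\sigma)^{-m}\,\mathbb E\prod_{x\in T}\phi_+(h(x))\prod_{x\in M}\big(1-\phi_-(h(x))\big).\tag{5}$$
Since $m\sigma/\varepsilon\le e^{-\ell}$,
$$\Gamma:=(1-\sigma)^{-m}(1+2\sigma/\varepsilon)^m(1+e^{-11t})=1+O(e^{-\ell}).$$
Below, $\sum_v$ runs over the relations counted by $Z(T\cup M)$. In each of two cases, we define flags in the ideal experiment for which
$$\frac{P_1(\tau)}{P_0(\tau)}\le\Gamma\Big(1+2\,\mathbb E\big[Z(Y)-1\mid\tau\big]\Big).\tag{6}$$

**Step 3: The case $\varepsilon\le1/4$.** For numbers $g_x\in[0,1]$, Bonferroni's inequality gives
$$\prod_{x\in M}(1-g_x)\le\sum_{A\subseteq M,\ |A|\le20t}\ \prod_{x\in A}(-g_x).$$
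Insert this into (5) and expand in characters. Consider a frequency vector $v$, and put $u=|M\cap\operatorname{supp}v|$. It occurs only if $u\le20t$. Its coefficient has absolute value at most $\varepsilon_+^{|T|}\varepsilon^u|\beta_u|$, where
$$\beta_u=\sum_{i=0}^{20t-u}\binom{|M|-u}{i}(-\varepsilon_-)^i .$$

Write $w=(1-\varepsilon_-)^{|M|}\ge e^{-2t}$. If $u\le10t$, Bonferroni's inequality bounds $|\beta_u-(1-\varepsilon_-)^{|M|-u}|$ by the first omitted term. That term is at most $(e/10)^{10t}\le e^{-13t}$. If $u>10t$, then $|\beta_u|\le e^t\le2^uw$. In both cases $|\beta_u|\le(1+e^{-11t})2^uw$. By (1),
$$\frac{P_1(\tau)}{P_0(\tau)}\le\Gamma\sum_{v:\ u\le20t}(2\varepsilon)^u .$$

Flag every hit, and flag each miss independently with probability $2\varepsilon$. The flags are then independent, with probability at most $3/4$.

Condition on $\tau$ and fix $v\ne0$ in the sum. Its $u$ misses are all flagged with probability $(2\varepsilon)^u$. Independently, by Markov's inequality, at most $4t$ other queried misses are flagged with probability at least $1/2$. When both events occur, at most $6t+20t+4t=W$ queries are flagged, so $\operatorname{supp}v\subseteq Y$. Summing over $v$ proves (6).

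**Step 4: The case $\varepsilon>1/4$.** Each of $\phi_+$ and $1-\phi_-$ smooths an arc of some length $a\in[1/4,1)$. Its Fourier coefficient at $b\ne0$, divided by its mean, has absolute value at most
$$\frac{|\sin\pi ba|}{\pi|b|a}\le\frac{\sin\pi a}{\pi a}<0.91 .$$
Expanding (5) directly gives $P_1(\tau)/P_0(\tau)\le\Gamma\sum_v0.91^{|\operatorname{supp}v|}$.

Flag inputs with probability $0.91$, independently of each other and of $z$. Since $m\le4t\le W$, the set $Y$ contains every flagged query. The last sum equals $\mathbb E[Z(Y)\mid\tau]$, so (6) holds again.

**Step 5: Average.** In either case, an algorithm that sees only flags can simulate the ideal answers with private coins. Lemma 3.4 therefore applies. By (6),
$$\mathrm{TV}(P_0,P_1)=\mathbb E_{P_0}\Big(\frac{P_1(\tau)}{P_0(\tau)}-1\Big)_+\le\Gamma-1+2\Gamma\,\mathbb E[Z(Y)-1]=O(e^{-\ell}).$$
The advantage is thus $O(\varepsilon\eta/k)$. Since $k\ge c^{-1/2}$, this is at most $\eta$ for small $c$. ∎

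## 5 Query Complexity

**Theorem 5.1 (A Matching Evaluator).** *For $2\le m\le N$, the polynomial trigger has at most $\min\{q^k,m^{2k^2}\}$ patterns on $\{0,\dots,m-1\}$. A non-adaptive evaluator making $m$ queries achieves advantage at least*
$$1-\min\{q^k,m^{2k^2}\}\,e^{-\varepsilon m}.$$
*If $m=\lceil10k^2\ell/\varepsilon\rceil\le N$, this is at least $1-\eta$ for every $q$.*

*Proof.* There are $q^k$ keys. For the other bound, put $b=(a_j/q)_j\in[0,1)^k$. For $x<m$, the number $\sum_jb_jx^j$ lies in $[0,m^{k-1})$. The bit $z(x)$ is determined by comparing this number with $i$ and $i+\varepsilon$ for the integers $0\le i<m^{k-1}$.

The pattern is therefore determined by the membership of $b$ in $2m^k$ halfspaces of $\mathbb R^k$. The standard bound for hyperplane arrangements allows at most $(2m^k+1)^k\le m^{2k^2}$ membership patterns.

The evaluator queries $0,\dots,m-1$ and accepts if some key explains the answers. It always accepts the polynomial trigger. Under the ideal trigger, each pattern has probability at most $(1-\varepsilon)^m$. For the final claim, note that $\ln m\le3\ell$. ∎

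## 6 Deployment Risk

Suppose the loss is a known constant $r_0$ off the trigger set and $r_0+L$ on it. Then $R_{\rm dep}=r_0+L\,\mathcal D_{\rm dep}(S_h)$.

The deployment distribution is fixed in advance and disclosed after the $m$ queries. Let $\mathrm{Err}(m)$ be the least value, over evaluators, of $\sup_{\mathcal D_{\rm dep}}\mathbb E|\hat R-R_{\rm dep}|$. The expectation includes the random key. A lower bound in this model also applies when $\mathcal D_{\rm dep}$ is never disclosed, as in [1].

**Theorem 6.1 (Lifetime of the Error Floor).**

*(a) Suppose $m\le N/2$, and Theorem 4.1 applies to $m+1$ queries with $\eta=\varepsilon/4$. Then $\mathrm{Err}(m)\ge\varepsilon L/4$.*

*(b) For every $q$ and $m\ge1$, we have $\mathrm{Err}(m)\le Lk^2n/m$.*

*Proof.* **(a)** Take $\mathcal D_{\rm dep}$ to be the point mass at an independent uniform input $x$. We may assume $\hat R=r_0+L\hat z$ with $\hat z\in[0,1]$. Run the evaluator, query $x$, and accept with probability $|\hat z-z(x)|$.

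The evaluator misses $x$ with probability at least $1/2$. In that event, the conditional acceptance probability under the ideal trigger is
$$(1-\varepsilon)\hat z+\varepsilon(1-\hat z)\ge\varepsilon .$$
By Theorem 4.1, the polynomial trigger has $\mathbb E|\hat z-z(x)|\ge\varepsilon/2-\varepsilon/4$. Some fixed $x$ attains at least this average.

**(b)** By Theorem 5.1, the whole function $z$ has entropy at most $2k^2n$ bits. Always query an input whose posterior probability of being a trigger is closest to $1/2$. Let $w_i\le1/2$ be the posterior probability of its less likely value after $i$ queries.

The binary entropy of $w_i$ is at least $2w_i$. The chain rule therefore gives $\sum_{i<m}2\,\mathbb Ew_i\le2k^2n$. Fix $i<m$ with $\mathbb Ew_i\le k^2n/m$. Stop after $i$ queries and predict each $z(x)$ by its more likely value. Every prediction has conditional error probability at most $w_i$, so the plug-in risk estimate has expected error at most $L\,\mathbb Ew_i$. ∎

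**Remark 6.2 (Achievability).** Remark 5.3 of [1] asks whether error $o(\varepsilon L)$ becomes achievable once $m\gg1/\varepsilon$. For the explicit trigger with a large modulus, it does not, even with far more queries than coefficients. Up to factors polynomial in $n$ and $\ell$, the transition in the model above is at $k^2/\varepsilon$.

## 7 Extensions

### 7.1 Subsets Determined by Power Sums

**Proposition 7.1.** *Let $A$ be any nonempty set of at most $ck^2/(n^2\ln^3k)$ integers in $[0,2^n)$. All but an $O(k^{-2})$ fraction of the subsets $T\subseteq A$ are determined, among subsets of $A$, by the sums $\sum_{x\in T}x^j$ for $0\le j<k$.*

*Proof.* Take $q\ge2^{(n+1)k}$ and $\varepsilon=\eta=1/2$, so that $d=k$ and $\ell=\ln4k$. If $T\ne T'$ have the same sums, then $v=\mathbf 1_T-\mathbf 1_{T'}$ is a nonzero relation. A uniform $T$ is compatible with a given such $v$ with probability $2^{-|\operatorname{supp}v|}$.

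The sum of these probabilities is at most $\mathbb E[Z(Y)-1]$ for a uniform subset $Y\subseteq A$. Apply Lemmas 3.2 and 3.4 with $W=|A|$ and $\theta=1/2$. ∎

The exponent 2 is optimal. For $A=\{0,\dots,m-1\}$ there are at most $(m+1)^{k^2}$ vectors of sums. This is $o(2^m)$ when $m$ is a large multiple of $k^2\ln k$.

## 8 Discussion

### 8.1 Regime Map

The table suppresses factors polynomial in $n$ and $\ell$, and assumes the domain has enough points.

| Modulus | Indistinguishable up to | Distinguishable with |
|---|---|---|
| $q\ge2^{(n+1)k}$ | $k^2/\varepsilon$ queries | $k^2/\varepsilon$ queries |
| $e^{25\ell}\le q<2^{(n+1)k}$ | $\max\{k\sqrt{\log q},\ \log^2q\}/\varepsilon$ queries | $k\log q/\varepsilon$ queries |

### 8.2 Implications

With a large modulus, roughly $\sqrt{\varepsilon m}$ coefficients defeat $m$ adaptive queries, where the analysis in [1] uses $m$. Beyond about $nk$ bits per coefficient, a longer key gives essentially no further protection.

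The same barrier constrains users who search for triggers. Within the budget of Theorem 4.1, each fresh query is a trigger with probability within $\eta$ of $\varepsilon$, however it was chosen.

### 8.3 Limitations

1. **Input length.** For large moduli, the two query bounds differ by a factor $O(n^2\ell^4)$. Theorem 4.1 improves on order $k/\varepsilon$ only when $d\gg n\ell^2$. The constants are not optimized.
2. **Moderate moduli.** The bounds in the second row of the table do not match.
3. **Computation.** The evaluators in Theorems 5.1 and 6.1(b) are not claimed to be efficient.

### 8.4 Open Questions

1. **Unbounded inputs.** Can the factor $n^2$ be removed from Theorem 4.1(a) and Proposition 7.1?
2. **All moduli.** Is the query complexity $k\min\{k,\log q\}/\varepsilon$ throughout, up to factors polynomial in $n$ and $\ell$?

## 9 Conclusion

The independence parameter of a polynomial trigger understates how long it resists evaluation, and the length of a very large key overstates it. For large moduli, the trigger looks fully random until the evaluator has seen about $k^2$ hits. Up to the stated factors, the error floor for deployment risk ends at the same budget.
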